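# Retarded Learning: Which Learning Curves Are Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which shapes the Bayes learning curve can take when a symmetry direction is learnt from $\alpha N$ examples in $N\to\infty$ dimensions. The prior is uniform on the sphere or on the hypercube, and the distribution along the direction is arbitrary, with finite relative entropy. There is one constraint on the shape: the effective signal-to-noise ratio per example never decreases. For large $a$, every curve that obeys it and stays away from perfect learning is reproduced on the range $\alpha\le a$, in the variable $\alpha/a$, with an error $O(1/\sqrt{\ln a})$. We prove a matching lower bound for the worst curve. Moreover, any finite set of positive numbers, multiplied by a large enough factor, is exactly the set of first order transitions of a Gaussian mixture.

PACS numbers: 87.10.+e, 02.50.-r, 89.70.+c

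Statistical mechanics has shown that learning in high dimensions need not be gradual [1]. A simple instance is the search for the one direction along which otherwise featureless data have a structure. Replica calculations for this problem found a retarded phase, in which nothing is learnt until the number of examples per dimension reaches a critical value [2,3]. For suitable data they also found jumps of the performance [4].

Herschkowitz and Opper [5] asked what can be proved for a general distribution along the hidden direction. They enclosed the entropic risk of the Bayes learner between two variational bounds and deduced bounds on the critical value. Buhot, Gordon and Nadal [6] pointed out that the lower one, which depends on the variance alone, can fail because it overlooks first order transitions. The replica formula has since been proved for generalized linear models [7] and for rank-one matrix models [8], so that the learning curve of a given distribution can now be computed.

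This leaves open how much a theory for general distributions can say. Which features do all learning curves share, and which can be chosen at will? Staircases of transitions arise in models where many directions are learnt one after another [9], and the risk of least squares regression can be designed as a function of the number of features [10]. We know of no description of the curves available to an optimal learner of a single direction.

In this letter we give such a description, up to the unit in which examples are counted. All learning curves obey a monotonicity law, which follows easily from a convexity property known from [7]. Our main results are the converse, for curves that stay away from perfect learning, and its exact price: in the worst case, an accuracy $\delta$ requires $\exp\Theta(\delta^{-2})$ examples per dimension. The construction superposes rare, distant clusters. The sharp onset of visibility of one such cluster is familiar from sparse estimation [11]. The lower bound rests on a new inequality for the third derivative of the relative entropy under Gaussian smoothing.

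We use the model of [5]. The examples $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^N$ are drawn independently from

$$P(\mathbf x|\mathbf w)=P_0(\mathbf x)\,e^{-V(\mathbf w\cdot\mathbf x)},\tag{1}$$

where $P_0$ is the standard Gaussian density and $\mathbf w$ is uniform on the unit sphere or on $\{\pm N^{-1/2}\}^N$. The projection $\lambda=\mathbf w\cdot\mathbf x$ has density $p=\gamma e^{-V}$, with $\gamma$ the density of a standard normal variable $Z$. Throughout we assume only that the relative entropy $\mathrm{KL}(p\|\gamma)=-\overline V$ is finite, which implies $\overline{\lambda^2}<\infty$. The cumulative entropic risk of the Bayes learner is the mutual information $I(\mathbf w;\mathbf x^m)$. Its gain over the trivial prediction $P_0$ is $\Delta R_m=-m\overline V-I(\mathbf w;\mathbf x^m)$.

The data enter through the function

$$D(q)=\mathrm{KL}(p_q\|\gamma),\qquad p_q\text{ the density of }Y_q=\sqrt q\,\lambda+\sqrt{1-q}\,Z .$$

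It is continuous on $[0,1]$, with $D(0)=0$ and $D(1)=-\overline V$. The prior enters through the signal-to-noise ratio $\omega(q)$ at which a Gaussian observation of $\mathbf w$ produces the overlap $q$. It is obtained by inverting

$$q=\frac{\omega}{1+\omega}\quad\text{(sphere)},\qquad q=\mathbb E\tanh(\omega+\sqrt\omega Z)\quad\text{(hypercube)} .$$

In both cases $\omega$ is $C^1$ on $[0,1)$, with $\omega(0)=0$, $\omega(1)=\infty$ and $\omega'\ge1+\omega$. For the hypercube, the last property follows from $dq/d\omega=\mathbb E(1-\tanh^2)^2\le1-q\le1/(1+\omega)$. With $h(q)=\frac12\int_0^q\omega$ one has

$$\Phi(\alpha):=\lim_{N\to\infty}\frac{\Delta R_{\lfloor\alpha N\rfloor}}N=\max_{0\le q\le1}\{\alpha D(q)-h(q)\}.\tag{2}$$

For the sphere, the lower bound on the gain in [5] is the same expression with $h(q)+q/2$ in place of $h(q)$.

Equation (2) is the replica prediction [3]. We need it as a tool and deduce it from the following case of Theorem 1 of [7]. Let $\mathbf g$ have $N$ independent standard Gaussian or uniform $\pm1$ entries. Let $n\sim\alpha'N$ independent standard Gaussian vectors $\mathbf x_i$ receive binary labels $y_i$, equal to $1$ with probability $\pi(\mathbf g\cdot\mathbf x_i/\sqrt N)$, where $\pi$ is Lipschitz. Then

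$$\frac1N I(\mathbf g;y^n|\mathbf x^n)\to\min_q\{h(q)+\alpha'[\mathcal D(1)-\mathcal D(q)]\}.\tag{3}$$

Here $\mathcal D$ is the average, over the label, of the function $D$ that belongs to a standard Gaussian projection conditioned on its label. In the Gaussian case we may replace $\mathbf g/\sqrt N$ by $\mathbf w=\mathbf g/|\mathbf g|$. Indeed, the labels can be coupled so that each changes with probability $O(N^{-1/2})$, and this changes $H(y^n|\mathbf x^n)$ and $H(y^n|\mathbf x^n,\mathbf g)$ by $o(N)$.

If $e^{-V}$ is bounded and Lipschitz, take $\pi=\tau e^{-V}$ and $\alpha'=\alpha/\tau$ with $\tau$ small. The labels alone are independent of $\mathbf w$, so the information in (3) equals $I(\mathbf w;\mathbf x^n|y^n)$. The examples labelled $1$ have density (1), and their number is $\alpha N+o(N)$ in $L^1$. The others have a projection with relative entropy $O(\tau^2)$. An example adds no more to the information than the relative entropy of its projection. Dropping the examples labelled $0$ therefore changes both sides of (3) by $O(\tau)$, and $\tau\to0$ gives (2).

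For general $V$, choose densities $\tilde p=\tilde r\gamma$ with $\tilde r$ bounded and Lipschitz and $\int|e^{-V}-\tilde r|\ln(2+|e^{-V}-\tilde r|)\,\gamma\to0$. Write $p=(1-t)p_c+tp_e$ and $\tilde p=(1-t)p_c+t\tilde p_e$, where $(1-t)p_c=\min(p,\tilde p)$. Then $t$, $t\,\mathrm{KL}(p_e\|\gamma)$ and $t\,\mathrm{KL}(\tilde p_e\|\gamma)$ tend to zero. Reveal the component of each example and keep only those drawn from $p_c$. This changes the information per example by at most $H_2(t)+t\,\mathrm{KL}(p_e\|\gamma)$, where $H_2$ is the binary entropy. The same quantity bounds $|D_p-(1-t)D_{p_c}|$. Doing likewise for $\tilde p$ proves (2) in general.

We call the smallest maximizer $q_V(\alpha)$ in (2) the *learning curve*. It carries the same information as the risk, because

$$h(q_V(\alpha))=\alpha\Phi'(\alpha)-\Phi(\alpha),\qquad\Phi(\alpha)=\alpha\int_0^\alpha h(q_V(\beta))\,\frac{d\beta}{\beta^2},$$

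with $\Phi'$ the left derivative. In the replica theory $q_V$ is the overlap of two posterior samples. We do not need this interpretation.

Let $f_q=(\ln p_q/\gamma)'$. The function $D$ is smooth on $(0,1)$, and

$$D'(q)=\frac{\mathbb E f_q(Y_q)^2}{2q},\qquad D''(q)=\frac{\mathbb E f_q'(Y_q)^2}{2q^2}.\tag{4}$$

To see this, write $D(q)=\frac q2(\overline{\lambda^2}-1)-\frac12\ln(1-q)-I(\lambda;Y_q)$. The last term is a smooth function of $q/(1-q)$, with derivatives $\frac12\mathbb Ev$ and $-\frac12\mathbb Ev^2$, where $v=\mathrm{Var}(\lambda|Y_q)$ [12]. Then insert

$$f_q=\frac{\sqrt q\,(\mathbb E[\lambda|Y_q]-\sqrt q\,Y_q)}{1-q},\qquad f_q'=\frac{q\,(v-1+q)}{(1-q)^2}.$$

In particular, $D$ is nondecreasing and convex.

We say that a curve $u(\alpha)$ is *admissible* if $\omega(u(\alpha))/\alpha$ is nondecreasing. On the sphere this ratio is $u/[\alpha(1-u)]$.

**Theorem 1.** *Every learning curve is admissible.*

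Let $q$ and $q'$ be maximizers for $\alpha<\alpha'$. Adding the two optimality inequalities gives $D(q')\ge D(q)$. If $q'<q$, then $q'$ would beat $q$ at $\alpha$, so $q'\ge q$. An interior maximizer satisfies

$$\omega(q)/\alpha=2D'(q),\tag{5}$$

and $D'$ is nondecreasing. At $q=0$ and $q=1$ the ratio is $0$ and $\infty$. This proves the theorem.

Thus twice the data give at least twice the signal-to-noise ratio. We now show that nothing else restricts the shape of the curve. Fix $\bar q\in(0,1)$, and let $\mathcal A$ be the set of admissible curves $u:(0,1]\to[0,\bar q]$. Unless stated otherwise, the positive constants $c,C,M,a_0$ depend only on $\bar q$.

**Theorem 2.** *For every $u\in\mathcal A$ and $a\ge a_0$ there is a smooth even potential $V$ such that, with $\delta=C/\sqrt{\ln a}$,*

$$u((1-\delta)\alpha)-\delta\;\le\;q_V(a\alpha)\;\le\;u(\alpha)\qquad(0<\alpha\le1).$$

*The density $p$ is a mixture of unit Gaussians with centres in a bounded interval.*

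Put $\eta=1/\sqrt{\ln a}$ and $T=\sqrt{2\ln a}$. Let $\nu$ be a measure of mass at most $M$ on $[\kappa_*,1]$, where $\kappa_*\ge\eta^3$, and let $F_\nu(q)=\nu[0,q]$. We take $\lambda=\theta+Z$, where

$$\theta=\pm\frac T{\sqrt\kappa}\quad\text{with probability }\frac{\kappa\,\nu(d\kappa)}{2aT^2}\text{ for each sign},\tag{6}$$

and $\theta=0$ otherwise. Then $\mathbb E[\theta^2;d\kappa]=\nu(d\kappa)/a$ and $\mathbb E|\theta|\le M/a$. The variable $Y_q$ has the law of $Y=\sqrt q\,\theta+Z$, and (4) becomes $2D'(q)=\mathbb E\big(\mathbb E[\theta|Y]^2\big)$. The clusters with index $\kappa$ are hidden under the central Gaussian for $q<\kappa$ and stand clear of it for $q>\kappa$. We claim that for $\eta^3/8\le q<1$,

$$\mathbb EF_\nu\Big(\frac q{1+4W}\Big)-\eta^2F_\nu(2q)-\zeta\;\le\;2aD'(q)\;\le\;\mathbb EF_\nu\big(q(1+4W)\big)+\zeta,\tag{7}$$

where $W=(1+|Z|)/T$ and $\zeta=Ce^{-T/2}$. The event $W>1/4$ has probability at most $e^{-cT^2}$, and its contributions will be absorbed in $\zeta$.

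For $|Y|\le T-1$, comparison with the central Gaussian gives $|\mathbb E[\theta|Y]|\le2\,\mathbb E|\theta|\,e^{(T-1)^2/2}$. This region contributes at most $2a(\mathbb E|\theta|)^2e^{(T-1)^2/2}\le Ce^{-T}$ to $2aD'$. By Jensen's inequality, the rest contributes at most $a\,\mathbb E[\theta^2;|Y|>T-1]$. If $\theta\ne0$, $|Y|>T-1$ and $W\le1/4$, then $\kappa<q/(1-W)^2\le q(1+4W)$. This gives the upper bound in (7).

For the lower bound, let $\hat\theta=Y/\sqrt q$ on the event $\{|Y|>T+1\}$ and $\hat\theta=0$ elsewhere. Then

$$2D'(q)\ge\mathbb E[2\theta\hat\theta-\hat\theta^2]=\mathbb E\big[\theta^2-Z^2/q\,;\,|Y|>T+1\big].$$

For $\theta\ne0$ and $W\le1/4$, the event occurs if $\kappa\le q/(1+4W)$, and only if $\kappa\le2q$. By (6), these two facts give the first two terms of (7). The atom $\theta=0$ costs at most $a\,\mathbb E[Z^2;|Z|>T+1]/q\le CT^4e^{-T}$. This proves (7).

For small $q$ we bound $D$ by the $\chi^2$ divergence. With $\theta'$ an independent copy of $\theta$,

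$$D(q)\le\mathbb E\cosh(q\theta\theta')-1\le q^2(\mathbb E\theta^2)^2e^{qT^2/\kappa_*}\le M^2q^2a^{-3/2}\qquad(q\le\kappa_*/4).\tag{8}$$

We now fit $\nu$ to the target $u$. For $0<q\le\bar q$ let $\alpha_u(q)=\inf\{\alpha:u(\alpha)\ge q\}$, with the value $1$ if the set is empty. Admissibility gives $\omega(u(\alpha))\le\alpha\,\omega(\bar q)$, so $\alpha_u>0$ and $\alpha_u(\bar q)=1$. Define

$$F(q)=\omega(q)/\alpha_u(q)\quad(q\le\bar q),\qquad F(q)=\omega(\bar q)\quad(q\ge\bar q).$$

This function is nondecreasing. To check it, take $q<q'\le\bar q$. The case $\alpha_u(q)=\alpha_u(q')$ is clear. Otherwise, for $\alpha_u(q)<\alpha<\alpha'<\alpha_u(q')$,

$$\frac{\omega(q)}\alpha\le\frac{\omega(u(\alpha))}\alpha\le\frac{\omega(u(\alpha'))}{\alpha'}\le\frac{\omega(q')}{\alpha'},$$

and we let $\alpha,\alpha'$ tend to the end points. Since $\alpha_u\le1$ is nondecreasing, $\omega(q)\ge q$, and $\omega$ is Lipschitz on $[0,\bar q]$, we also have

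$$\bar q\,q\le F(q)\le M\quad(q\le1),\qquad F(q(1+x))\le(1+Mx)F(q)\quad(x\ge0).\tag{9}$$

Take $\kappa_*=\eta^3$ and $F_\nu=F\,\mathbf 1_{[\eta^3,\infty)}$. Note that $\mathbb EW\le C\eta$ and $\zeta=o(\eta^4)$. By (7) and (9),

$$2aD'\le(1+C\eta)F\ \text{ for }q\ge\eta^3/8,\qquad 2aD'\ge(1-C\eta)F\ \text{ for }q\ge\eta^2 .$$

The upper bound extends to smaller $q$ by (8) and $D'(q)\le D(2q)/q$. Running the construction with $(1+2C\eta)a$ in place of $a$, we obtain a constant $C_1\ge1$ with

$$2aD'(q)<F(q)\quad(0<q<1),\qquad2aD'(q)\ge(1-C_1\eta)F(q)\quad(\eta^2\le q<1).\tag{10}$$

Let $\alpha\le1$ and $\Psi=a\alpha D-h$. For $q>u(\alpha)$ we have $\alpha F(q)\le\omega(q)$, so $\Psi'(q)<0$. Hence $q_V(a\alpha)\le u(\alpha)$.

Next put $\delta=3C_1\eta$ and $x=u((1-\delta)\alpha)$. We may assume $x\ge\eta$. For $\eta^2\le q\le x$ we have $\alpha F(q)\ge\omega(q)/(1-\delta)$, and (10) gives $\Psi'\ge\eta h'$. So $\Psi$ increases on $[\eta^2,x]$, by at least $c\eta^3$ in total. On $[0,\eta^2]$ it exceeds $\Psi(\eta^2)$ by at most $h(\eta^2)\le C\eta^4$. Therefore $q_V(a\alpha)\ge x$, and Theorem 2 is proved.

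We turn to the lower bound, which shows that no other choice of potential improves the order of the error. We compare nondecreasing curves on $(0,1]$, extended by zero to the left, in the Lévy distance. This is the infimum of all $\delta$ such that $u(\alpha-\delta)-\delta\le\tilde u(\alpha)$ and $\tilde u(\alpha-\delta)-\delta\le u(\alpha)$ for all $\alpha\le1$.

**Theorem 3.** *For $a\ge a_0$,*

$$\frac c{\sqrt{\ln a}}\;\le\;\sup_{u\in\mathcal A}\ \inf_V\ \mathrm{dist}\big(u,\,q_V(a\,\cdot)\big)\;\le\;\frac C{\sqrt{\ln a}},$$

*where the infimum runs over all potentials of finite relative entropy.*

The upper bound is Theorem 2. For the lower bound we must limit the oscillations of $D''$ when $D$ is of order $1/a$. The standard results on higher derivatives of the entropy under Gaussian noise [12,13] control $D'''$ only up to terms of order one. The following estimate is proportional to the size of $D'$, apart from the factor that decides the theorem.

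**Lemma.** *Let $0<q_0<q_1<q_2<1$. If $D'(q_2)\le\varepsilon\le1/e$, then*

$$\int_{q_0}^{q_1}|D'''(q)|\,dq\le C\varepsilon\sqrt{\ln(1/\varepsilon)},\tag{11}$$

*where $C$ depends only on $q_0,q_1,q_2$.*

The idea is to write $D'$ as an average of free energies that are almost convex in the signal amplitude. In this proof the constants depend on $q_0,q_1,q_2$.

Put $L=\ln(1/\varepsilon)$. Since $0\le D'\le\varepsilon$ on $(0,q_2]$, there is a point $q_*$ in the middle third of $[q_1,q_2]$ with $D''(q_*)\le C\varepsilon$. Write $Y=Y_{q_*}$, $f=f_{q_*}(Y)$ and $\sigma=(\ln p_{q_*})'(Y)=f-Y$.

For $q<q'$ we can realize $Y_q=\rho Y_{q'}+\sqrt{1-\rho^2}\,G$, with $\rho^2=q/q'$ and $G$ an independent standard Gaussian. The commutation rule for the Ornstein–Uhlenbeck semigroup [14] then reads

$$f_q(Y_q)=\rho\,\mathbb E[f_{q'}(Y_{q'})\,|\,Y_q].\tag{12}$$

Take $(q,q')=(q_*,q_2)$, multiply by $p_{q_*}$ and differentiate. This gives

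$$f_{q_*}'(Y)+\sigma f=-\rho(1-\rho^2)^{-1/2}\,\mathbb E[f_{q_2}(Y_{q_2})\,G\,|\,Y].$$

Together with (4), we conclude that

$$\mathbb Ef^2+\mathbb E\sigma^2f^2\le C\varepsilon.\tag{13}$$

The variable $\sigma$ is a conditional expectation of a centred Gaussian of bounded variance, so $\mathbb Ee^{c\sigma^2}\le2$. In particular $\mathbb EY^2\le C$. Call $Y$ *far* if $|Y|>C_2\sqrt L$, and *near* otherwise. At least one of $|f|$ and $|\sigma|$ is as large as $|Y|/2$. For a large enough constant $C_2$ it follows that

$$\mathbb E[Y^2;\text{far}]\le C\varepsilon,\qquad\Pr(\text{far})\le C\varepsilon/L.\tag{14}$$

Now let $X=bY+Z$, with $Z$ a fresh standard Gaussian. Then $X/\sqrt{1+b^2}$ has density $p_q$, where $q=q_*b^2/(1+b^2)$. The range $q_0\le q\le q_1$ corresponds to an interval $[b_0,b_1]\subset[c,C]$. For fixed values $Y=y$ and $Z=z$, define

$$\psi(b)=\ln\int e^{-(z-b(y'-y))^2/2}\,p_{q_*}(y')\,dy'.$$

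Define $\psi_0$ in the same way with $\gamma$ in place of $p_{q_*}$, and let $\varphi=\psi-\psi_0$. Thus $\varphi(b)$ is the value of $\ln(p_q/\gamma)$ at $(by+z)/\sqrt{1+b^2}$. By (12), its $z$-derivative is $\frac b{1+b^2}\mathbb E[f|X]$. Gaussian integration by parts in $Z$, followed by (4) and (12), yields

$$k(b):=\mathbb E\big[f\;\mathbb E_Z(Z\varphi(b))\big]=\frac{b}{1+b^2}\,\mathbb E\big(\mathbb E[f|X]^2\big)=\frac{2q_*b}{1+b^2}\,D'(q).$$

As $D'$ is monotone and at most $\varepsilon$, both $\sup|k|$ and $\int|k'|$ are $O(\varepsilon)$. It therefore suffices to prove $\int|k''|\le C\varepsilon\sqrt L$.

For a $C^2$ function $g$, put $\mathcal M_g=|g'|+(g'')_-$, where the subscript denotes the negative part. Then

$$\int_{b_0}^{b_1}|g''|\le\mathcal M_g(b_0)+\mathcal M_g(b_1)+2\int_{b_0}^{b_1}\mathcal M_g .$$

We apply this to $\varphi$ when $Y$ is near, and to $\psi$ when $Y$ is far. In the far case the remaining term is explicit, $\mathbb E_Z(Z\psi_0)=-by/(1+b^2)$. It contributes at most $C\,\mathbb E[|fY|;\text{far}]\le C\varepsilon$. By Fubini's theorem, we are left to show that for each $b\in[b_0,b_1]$

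$$\mathbb E\big[|fZ|\,\mathcal M_\psi;\text{far}\big]+\mathbb E\big[|fZ|\,\mathcal M_\varphi;\text{near}\big]\le C\varepsilon\sqrt L.\tag{15}$$

Let $\langle\cdot\rangle$ and $\langle\cdot\rangle_0$ be the Gibbs averages over $y'$ associated with $\psi$ and $\psi_0$. They are the posteriors given $X=by+z$ for the priors $p_{q_*}$ and $\gamma$. With $\Delta=y'-y$ and $K=z\Delta-b\Delta^2$,

$$\psi'=\langle K\rangle,\qquad\psi''=\mathrm{Var}(K)-\langle\Delta^2\rangle,\tag{16}$$

and likewise for $\psi_0$.

We begin with the far part. Since $b\Delta=z-(X-by')$, equation (16) gives $\mathcal M_\psi\le CU$, where $U=Z^2+\mathbb E[Z^2|X]$. We have $\mathbb Ee^{U/8}\le\sqrt2$, so (14) implies

$$\mathbb E[U^2;\text{far}]\le CL^2\Pr(\text{far})+C\varepsilon\le C\varepsilon L.$$

The Cauchy–Schwarz inequality and (13) now bound the first term of (15).

For the near part we need the cancellation between $\psi$ and $\psi_0$. Let $d$ be the quadratic Wasserstein distance between the two posteriors. The second one is Gaussian with variance at most $1$, and the logarithmic derivative of their ratio is $f_{q_*}$. The Gaussian transport and logarithmic Sobolev inequalities [14] give $d^2\le\langle f_{q_*}^2\rangle$. Hence

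$$\mathbb Ed^2\le\mathbb Ef^2\le C\varepsilon.\tag{17}$$

Put $B=1+|y|+|z|$. The Gibbs weight is a decreasing function of $(X-by')^2$, so it lowers the mean of this quantity. Therefore $\langle\Delta^2\rangle$ and $\langle\Delta^2\rangle_0$ are at most $CB^2$. The optimal coupling then shows that

$$|\langle\Delta\rangle-\langle\Delta\rangle_0|\le d,\qquad|\langle\Delta^2\rangle-\langle\Delta^2\rangle_0|\le CBd.$$

To compare the variances, regard $K$ as a function of $\xi=y'-\langle y'\rangle_0$. Then

$$\bar K:=K-\langle K\rangle_0=s\xi-b(\xi^2-\langle\xi^2\rangle_0),\qquad|s|\le CB.$$

This concave quadratic is bounded above by $CB^2$. Let $(\xi,\xi+e)$ be the optimal coupling, with $\xi$ Gaussian and $\mathbb Ee^2=d^2$. Then

$$\begin{aligned}\mathrm{Var}(K)&\ge2\,\mathbb E[\bar K(\xi)K(\xi+e)]-\mathrm{Var}_0(K)\\&=\mathrm{Var}_0(K)+2\,\mathbb E\big[\bar K(\xi)\big(K'(\xi)e-be^2\big)\big]\;\ge\;\mathrm{Var}_0(K)-CB^2(d+d^2).\end{aligned}$$

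Also $\mathrm{Var}_0(K)\le CB^2$. Inserting these bounds in (16), we find

$$\mathcal M_\varphi\le C\big(Bd+B^2\min(d,1)\big).$$

When $Y$ is near, we bound one factor $B$ by $C\sqrt L\,(1+|Z|)$. The other factor, where present, is at most $1+|Z|+|f|+|\sigma|$. The second term of (15) is thus at most

$$C\sqrt L\;\mathbb E\Big[(1+|Z|)^3\big(f^2+|f|d+|\sigma f|d\big)\Big].$$

Since $Z$ is independent of $(f,\sigma)$, this is at most $C\varepsilon\sqrt L$ by (13) and (17). The lemma is proved.

To finish the proof of Theorem 3, we use a staircase with $n$ jumps. Divide $[\bar q/5,2\bar q/5]$ into $2n+1$ intervals of equal length $\ell$. Let $\chi=0$ on the even-numbered intervals and $\chi=1$ elsewhere. Let $u$ be the generalized inverse of

$$\alpha_u(q)=\exp\Big(-\int_q^{\bar q}\chi\,\frac{\omega'}\omega\Big).$$

The function $F=\omega/\alpha_u$ is constant on each interval where $\chi=1$. It increases by at least $c\ell$ across each interval where $\chi=0$. Hence $u\in\mathcal A$. On the part of $[\bar q/5,\bar q]$ where $\chi=1$, both $\alpha_u$ and $\alpha_u'$ lie between positive constants independent of $n$.

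Suppose that $\mathrm{dist}(u,q_V(a\,\cdot))<\delta=c_0\ell$, with $c_0$ a small constant. Let $x$ be one of the two quarter points of an odd-numbered interval, or the point $9\bar q/10$. Then $x'=q_V(a\alpha_u(x))$ equals $x+O(\delta)$, and (5) gives

$$2aD'(x')=F(x)+O(\delta).$$

The choice $x=9\bar q/10$ shows that $D'(4\bar q/5)\le C/a$. By the mean value theorem, each odd-numbered interval contains a point where $aD''\le Cc_0$. Between two consecutive such points there is one where $aD''\ge c-Cc_0$. For small $c_0$, the total variation of $aD''$ on $[\bar q/5,2\bar q/5]$ is therefore at least $cn$.

The lemma, with $\varepsilon=C/a$, bounds this variation by $C\sqrt{\ln a}$. Taking $n=\lceil C_3\sqrt{\ln a}\,\rceil$ with $C_3$ large gives a contradiction. Every potential thus has distance at least $c_0\ell\ge c/\sqrt{\ln a}$ from this staircase, and Theorem 3 follows.

The deep potential wells produced by (6) cannot be avoided. Suppose that potentials with a common lower bound approximate the staircase with $n=1$ arbitrarily well as $a\to\infty$. Put $r_q=p_q/\gamma$. These ratios are uniformly bounded, so $\|r_{4\bar q/5}-1\|_2^2=O(D(4\bar q/5))=O(1/a)$, with norms taken under $\gamma$. For $q\le2\bar q/5$, hypercontractivity [14] gives $\|r_q-1\|_3\le\|r_{4\bar q/5}-1\|_2$, whence

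$$aD(q)=\tfrac a2\|r_q-1\|_2^2+O(a^{-1/2}).$$

By the Hermite expansion, the first term is a power series in $q$ with nonnegative coefficients, and it is bounded at $4\bar q/5$. A subsequence of $aD$ therefore has an analytic limit on $[0,2\bar q/5]$. But that limit would be affine on two intervals with different slopes, which is impossible.

A curve that is close to a staircase need not have true discontinuities. As an illustration of the construction, we show that these can be placed exactly.

**Theorem 4.** *Let $0<\alpha_1<\dots<\alpha_n$. For every sufficiently large $a$ there is a symmetric mixture of $2n+1$ unit Gaussians whose learning curve vanishes below $a\alpha_1$, jumps at $a\alpha_1,\dots,a\alpha_n$, and is continuous elsewhere.*

Here the constants depend on the $\alpha_j$. Let $\beta=(\beta_1,\dots,\beta_n)$ range over a small closed cube $Q$ centred at $(\alpha_1,\dots,\alpha_n)$. All estimates below are uniform on $Q$. In (6), let $\nu$ have unit masses at the increasing points

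$$\kappa_j=\int_{j-1}^j\omega^{-1}(\beta_js)\,ds,\qquad j=1,\dots,n.$$

By (7) and the bound $2aD'\le a\,\mathbb E\theta^2=n$, the function $aD$ converges uniformly to $D_0(q)=\frac12\sum_j(q-\kappa_j)_+$.

The limit $D_0$ is the maximum of the affine functions $l_j(q)=\frac12\sum_{i\le j}(q-\kappa_i)$, $0\le j\le n$. The maximum $m_j$ of $\alpha l_j-h$ is attained at $\omega^{-1}(j\alpha)$, and

$$\frac{2(m_j-m_{j-1})}\alpha=\int_{j-1}^j\omega^{-1}(\alpha s)\,ds-\kappa_j .$$

This increases strictly with $\alpha$ and vanishes at $\beta_j$. So the limiting curve jumps at $\beta_j$ from $\omega^{-1}((j-1)\beta_j)<\kappa_j$ to $\omega^{-1}(j\beta_j)>\kappa_j$. For large $a$, the maximizers of $a\alpha D-h$ therefore stay at some distance $d_0>0$ from all $\kappa_j$. This follows from uniform convergence for $\alpha\le2\alpha_n$, and from monotonicity beyond. The maximizers thus lie in $n+1$ separated intervals $J_0,\dots,J_n$.

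On $J_0$, equation (8) and uniform convergence give $\sup aD(q)/q^2\to0$, so the only possible maximizer there is $0$. We claim that $aD''\to0$ uniformly on the other intervals. Let $\pi_{-n},\dots,\pi_n$ be the weighted Gaussian components of $p_q$, with $\pi_0$ the central one. By [12],

$$2D''(q)=\mathbb E\big[\mathrm{Var}(\theta\,|\,\sqrt q\,\theta+Z)^2\big]\le CT^4\sum_{i\ne j}\int\frac{\pi_i^2\pi_j^2}{p_q^3}.$$

The outer components have mass at most $1/a$. Their centres are at least $2c_1T$ away from each other and from $\pm T$, for some $c_1>0$. For $i,j\ne0$ we bound the integrand by $\sqrt{\pi_i\pi_j}$. For $i=0$ we bound it by $\pi_j^2/\pi_0$ on $|y|\le(1-c_1)T$, by $\pi_0$ on $|y|\ge(1+c_1)T$, and by $\pi_j$ in between. Each of these integrals is $O(a^{-1-c})$, which proves the claim.

On $J_j$ with $j\ge1$ we now have $2aD'\to j$, $aD''\to0$ and $\omega'/\omega\ge1$. So $\omega/D'$ is strictly increasing there, and (5) has at most one solution in $J_j$. A jump requires two maximizers. The curve therefore jumps exactly when it passes from $J_{j-1}$ to $J_j$, at a point $a\tilde\beta_j(\beta)$.

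This point is the only one with maximizers on both sides of $\kappa_j$, so it depends continuously on $\beta$. Moreover $\tilde\beta_j\to\beta_j$ uniformly. For large $a$, the map $\beta\mapsto(\alpha_j+\beta_j-\tilde\beta_j(\beta))_j$ sends $Q$ into itself. At a fixed point, which exists by Brouwer's theorem, $\tilde\beta_j=\alpha_j$ for all $j$. This proves Theorem 4.

These mixtures have $\overline\lambda=0$ and $\overline{\lambda^2}=1+n/a$. The value $(1-\overline{\lambda^2})^{-2}$, proposed in [5] as a lower bound on the end of the retarded phase, is $a^2/n^2$. An arbitrary finite sequence of transitions can therefore be completed within a vanishing fraction of that value.

In summary, for curves that stay away from perfect learning, the growth of the signal-to-noise ratio per example is the only restriction on the limiting shapes of rescaled learning curves. The true curves approach these shapes at the worst-case rate $1/\sqrt{\ln a}$. A staircase with $n$ regular steps needs $\exp\Theta(n^2)$ examples per dimension to be resolved. All statements refer to the limit $N\to\infty$ at a fixed potential and to large $a$. We have not determined which curves occur exactly at a moderate number of examples per dimension, nor which occur within narrower classes such as log-concave distributions.
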